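# The Number of Cones Replaces the Dimension in Empirical Approximations of Two Stage Conic Stochastic Programs with Lipschitz Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical approximations of full random two stage stochastic programs. The second stage has $l$ second-order cone constraints of dimension $J+1$, any number of variables and equations, and optionally an arbitrary convex cone constraint of dimension $k$. The recourse function is assumed to be finite, integrable and Lipschitz on the convex hull of the compact first stage feasible set, with a square integrable Euclidean modulus. We prove that $O\big((l+k)\log(2+J)\,\varepsilon^{-2}\log^4(2/\varepsilon)\big)$ samples approximate the expected recourse function uniformly, up to an additive constant, with mean error $\varepsilon$ relative to the modulus times the diameter. The bound involves no dimension of the decisions or of the random vector, and needs no constraint qualification. For $J\ge1$ and in the worst case over the first stage dimension, it is optimal up to the factor $\log^4(2/\varepsilon)$ when $k=l$, and up to a further factor $l^{o(1)}$ when $k=0$.

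**Key words:** second-order conic optimization, random recourse, empirical approximation, sample complexity, metric entropy.

**2020 MSC:** 90C15, 90C31, 68Q32.

## 1 Introduction

Consider the two stage stochastic program

$$\min\{f(x)+F_P(x):x\in X\},\qquad F_P(x):=\int_\Xi\theta(x,\xi)\,P(d\xi),\tag{1.1}$$

where $X\subset\mathbb R^n$ is nonempty and compact, $f$ is continuous and $\theta$ is the optimal value of the second stage. Neither $X$ nor $f$ has to be convex. In computations, $P$ is replaced by the empirical measure $P_N$ of $N$ independent samples. The stability theory of Rachev and Römisch [17] and Römisch and Wets [18] bounds the resulting errors in values and solutions by the uniform distance between $F_{P_N}$ and $F_P$. The basic question is how large $N$ must be for this distance to be small.

The classical answer grows with $n$. Measure the accuracy $\varepsilon$ relative to the Lipschitz modulus of $\theta(\cdot,\xi)$ times the diameter of $X$. Covering $X$ by small balls gives a sample size of order $n/\varepsilon^2$, up to a removable logarithm [20, 7]. Feldman [10] showed that this is necessary for uniform convergence of general convex integrands, improving a logarithmic lower bound in [19]. For solutions of convex problems, the order is $n/\varepsilon+1/\varepsilon^2$ up to a logarithm [5, 10].

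Smaller bounds are known for strongly convex or regularized problems [19, 12], for the optimal value of a convex problem [11], and for special feasible sets [14]. If each integrand depends on $x$ through $M$ linear forms, Maurer's contraction inequality [13] gives $M/\varepsilon^2$.

In this paper the second stage is

$$\theta(x,\xi):=\inf_{y\in\mathbb R^m}\big\{c^Ty:\ Tx+Wy=b,\ \ g^j(x,y)\in\mathcal Q_{J+1}\ (j=1,\dots,l),\ \ g^0(x,y)\in K\big\}.\tag{1.2}$$

Here $\mathcal Q_{J+1}=\{(u,h)\in\mathbb R^J\times\mathbb R:h\ge\|u\|\}$, the maps $g^j$ are affine, and $K\subset\mathbb R^k$ is a convex cone. All data, including $K$, may depend on $\xi$. We take $l\ge1$ and $J,k\ge0$. The case $k=0$ is second-order conic recourse, and $J=k=0$ is linear recourse.

Duan, Xu, Guo and Zhang [8] studied quantitative stability for full random second-order conic recourse under Slater and boundedness conditions, and proposed general conic constraints as a further problem. Their analysis of empirical approximations covers $X$, so it depends on $n$. In their model $x$ does not enter the norms, and [13] applies with $M=l$. For the general problem (1.2), the results above give uniform convergence only with about $\min\{n,\,l(J+1)+k\}/\varepsilon^2$ samples.

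We show that a second-order cone costs only the logarithm of its dimension. Put

$$r:=l+k,\qquad D:=r\log\big(2+\min\{J,n\}\big).\tag{1.3}$$

Suppose that $\theta(\cdot,\xi)$ is finite, integrable and Lipschitz on $\operatorname{conv}X$, with a square integrable modulus (Assumption 3.1).

* A sample of size $O(D\varepsilon^{-2}\log^4(2/\varepsilon))$ approximates $F_P$ uniformly up to an additive constant, with mean relative error $\varepsilon$. The same bound controls the worst solution of the empirical problem (Theorem 4.1, Corollary 4.1).
* For $J\ge1$, small $\varepsilon$ and unrestricted $n$, both conclusions require $\Omega(l\log(2+J)/\varepsilon^2)$ samples when $k=l$. They require $\Omega(l^{1-o(1)}\log(2+J)/\varepsilon^2)$ samples when $k=0$ (Theorem 4.2).

The upper bound has two main steps. First, membership in a projection of the feasible set of (1.2) is decided, up to a margin, by the signs of a family of quadratic polynomials whose size is exponential only in $r$. Second, the signs of many quadratics at an unknown point can be predicted after few corrections.

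Several ingredients have precedents. Rescaling a lifted description before discretizing it is familiar from extension complexity [4]. Zhang [26] derived covering numbers from mistake bounds. Our corrections combine perceptron steps with matrix exponential updates [22], and large eigenvalues are treated separately in the spirit of [24]. The combination of few corrections with short certificates is inspired by work on quantum states [1, 2].

Section 2 collects notation and known tools. Section 3 proves the entropy estimate. Section 4 derives the upper and lower bounds for empirical approximations, and Section 5 concludes.

## 2 Preliminary

Norms are Euclidean unless indicated. We write $\mathbb B(x,\gamma)$ for a closed ball and $\mathbb B=\mathbb B(0,1)$. A *quadratic* is a polynomial of degree at most two. The symbols $C$ and $c_0$ denote positive absolute constants, which may change between occurrences.

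**Definition 2.1.** For probability measures $P,Q$ such that $F_P,F_Q$ are finite and continuous on $X$, put

$$d_{\mathcal F}(Q,P):=\sup_{x\in X}|F_Q(x)-F_P(x)|,\qquad \omega(Q,P):=\sup_{x,x'\in X}\big|(F_Q-F_P)(x)-(F_Q-F_P)(x')\big|.$$

**Definition 2.2.** Let $v(P)$ and $S(P)$ be the optimal value and the solution set of (1.1), and put $\operatorname{gap}_P(x):=f(x)+F_P(x)-v(P)$. The growth function and its inverse are

$$\psi_P(\tau):=\inf\{\operatorname{gap}_P(x):x\in X,\ \operatorname{dist}(x,S(P))\ge\tau\},\qquad\psi_P^{-1}(t):=\sup\{\tau\ge0:\psi_P(\tau)\le t\}.$$

**Lemma 2.1.** [9] (Theorem of the alternative) Let $\varphi_1,\dots,\varphi_a$ be finite convex functions on a convex set, with $\max_j\varphi_j\ge1$ everywhere. Then some convex combination of them is at least $1$ everywhere.

**Lemma 2.2.** [16] (S-lemma) If a quadratic $q$ is nonnegative on $\mathbb B(x,\gamma)$, where $\gamma>0$, then there is $\nu\ge0$ such that $q(z)+\nu(\|z-x\|^2-\gamma^2)\ge0$ for all $z$.

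**Lemma 2.3.** [3, Chapter IX] (Golden–Thompson inequality) For symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

**Lemma 2.4.** [15, Chapter 7] (Milman's ellipsoid) Let $U=-U$ be a convex body in $\mathbb R^k$. After an invertible linear change of coordinates, both $U$ and its polar $U^\circ$ are covered by $e^{Ck}$ translates of $\mathbb B$.

**Lemma 2.5.** [21, Appendix A] (Chaining) Let $\mathcal V\subset\mathbb B(0,\varrho)\subset\mathbb R^N$. Suppose that, for $0<\gamma\le1$, every subset with mutual distances greater than $\gamma\varrho$ has at most $e^{H(\gamma)}$ points. Then, for independent uniform signs $\epsilon_i$ and $0<\alpha\le1$,

$$\mathbb E\sup_{v\in\mathcal V}\Big|\sum_i\epsilon_iv_i\Big|\le C\varrho\Big(\alpha\sqrt N+\int_\alpha^1\sqrt{1+H(\gamma)}\,d\gamma\Big).$$

We also use the elementary fact that at most $(e(1+s/a))^a$ vectors in $\mathbb Z_+^a$ have coordinate sum at most $s$.

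## 3 Entropy estimates for full random two stage second-order conic stochastic programs

Let $R$ be the diameter of $X$. The following is our only assumption on the second stage.

**Assumption 3.1.** For each $\xi$, the function $\theta(\cdot,\xi)$ is finite and $L(\xi)$-Lipschitz on $\operatorname{conv}X$. For each $x\in\operatorname{conv}X$, the function $\theta(x,\cdot)$ is $P$-integrable. The modulus $L$ is measurable, and $\bar L:=(\mathbb E_PL^2)^{1/2}<\infty$.

We first describe a conically representable set by quadratics. No conditioning of the representation is required.

**Lemma 3.1.** Let $\Gamma\subset\mathbb R^d$ be the image, under an affine map $w\mapsto x(w)$, of

$$\{w\in\mathcal A:\ g^j(w)\in\mathcal Q_{J_j+1}\ (j=1,\dots,l),\ g^0(w)\in K\}.$$

Here $\mathcal A$ is a finite dimensional affine space, the $g^j$ are affine, $l\ge1$, the $J_j\ge0$ are arbitrary and $K\subset\mathbb R^k$ is convex. Let $V\subset\Gamma\cap\mathbb B$ be finite and nonempty, and let $0<\gamma\le1$. Then there are sets $\mathcal P_t$, $t\in\mathcal T$, of quadratics on $\mathbb R^d$, with $\sum_t|\mathcal P_t|\le(2/\gamma)^{C(l+k)}$, such that:

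(i) for each $v\in V$ there is $t$ such that every $q\in\mathcal P_t$ satisfies $q\le0$ on $\mathbb B(v,\gamma)$;

(ii) if $\operatorname{dist}(x,\Gamma)>5\gamma$, then every $\mathcal P_t$ contains some $q$ with $q\ge1/2$ on $\mathbb B(x,\gamma)$.

**Proof.** *Step 1: normalization.* Choose a feasible $w_v$ with $x(w_v)=v$ for each $v\in V$, and let $Z$ be the convex hull of these points. Replace $\mathcal A$ by $\operatorname{aff}Z$ and $K$ by the polytope $Y:=g^0(Z)$. This can only shrink $\Gamma$, and it keeps $V\subset\Gamma$.

A convex subset of the boundary of a second-order cone lies on a ray. Hence, if $g^j(Z)$ misses the interior of its cone, the $j$th constraint on $\mathcal A$ is a scalar inequality or is void. In that case we rewrite it with the cone $\mathcal Q_1=\mathbb R_+$, taking $g^j\equiv1$ if it is void. Now every $g^j(Z)$ meets the interior of its cone. By averaging, some point of $Z$ is interior for all $j$.

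Write $g^j=(u_j,h_j)$, and let $w'$ maximize $\sum_j\log(h_j^2-\|u_j\|^2)$ over $Z$. Scalings and Lorentz transformations act transitively on the interior of each cone, and they multiply $h^2-\|u\|^2$ by constants. We may therefore assume $g^j(w')=(0,1)$ for all $j$. First order optimality at $w'$ gives

$$\sum_{j=1}^lh_j(w)\le l\qquad(w\in Z).\tag{3.1}$$

Passing to $\operatorname{aff}Y$, we may assume that $Y$ has interior points in $\mathbb R^k$. If $Y$ is a point, all objects associated with $g^0$ below are omitted. We have

$$\int_Y\operatorname{vol}(Y\cap(2y-Y))\,dy=2^{-k}\operatorname{vol}(Y)^2.$$

So we may place the origin at a point $g^0(w'')$, $w''\in Z$, for which $U:=Y\cap(-Y)$ has volume at least $2^{-k}\operatorname{vol}Y$. We choose coordinates for $U$ as in Lemma 2.4.

Put $\delta=\gamma/2$ and $\bar w_v:=(1-\gamma)w_v+\delta w'+\delta w''$. Then

$$\|x(\bar w_v)-v\|\le2\gamma,\qquad h_j(\bar w_v)-\|u_j(\bar w_v)\|\ge\delta,\qquad g^0(\bar w_v)+\delta U\subset Y.\tag{3.2}$$

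*Step 2: the second-order cones.* The ball with center $(0,t_j)$ and radius $t_j/\sqrt2$ lies in the cone. For $t_j>0$ define

$$\varphi_j(w):=1+\frac{3}{\delta t_j}\Big(\|g^j(w)-(0,t_j)\|^2-\frac{t_j^2}2\Big).$$

Then $\varphi_j\le1$ implies the $j$th constraint, and $\varphi_j\ge-3t_j/\gamma$ everywhere.

Given $v$, let $(u,h)=g^j(\bar w_v)$ and choose a multiple $t_j$ of $\delta$ with $|t_j-2h|\le\delta/2$. Since $h\ge\delta$, we have $0<t_j\le5h/2$. By (3.2),

$$\|(u,h)-(0,t_j)\|^2-\frac{t_j^2}2=\|u\|^2-h^2+\frac{(2h-t_j)^2}2\le-\delta h+\frac{\delta^2}8\le-\frac{\delta t_j}3.$$

Thus $\varphi_j(\bar w_v)\le0$. By (3.1), $\sum_jt_j\le5l/2$. There are at most $(C/\gamma)^l$ vectors of positive multiples of $\delta$ with this property.

*Step 3: the remaining constraint.* By volume comparison, $(32/\delta)^k$ translates of $(\delta/4)U$ cover $Y$. Each of them is covered by $e^{Ck}$ balls of radius $\delta/4$. Hence the points $g^0(\bar w_v)$ fall into at most $(C/\gamma)^k$ classes, each of diameter at most $\delta/2$ in both the Euclidean norm and the norm of $U$.

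Choose a representative $t_0$ from each class and put $\zeta(w):=2(g^0(w)-t_0)/\delta$. For the class of $v$ we have $\zeta(\bar w_v)\in U\cap\mathbb B$. For every class, (3.2) shows that $\zeta(w)\in2U$ implies $g^0(w)\in Y$.

Let $\mathcal L$ be a $1/9$-net of $U^\circ$ with at most $e^{Ck}$ points. Let $\sigma$ be the support function of $U\cap\mathbb B$, which is $1$-Lipschitz. Define

$$\Theta_\lambda(\zeta):=\langle\lambda,\zeta\rangle-\sigma(\lambda)+\tfrac19(\|\zeta\|^2-1),\qquad\lambda\in\mathcal L.$$

These functions are nonpositive on $U\cap\mathbb B$.

*Step 4: aggregation.* Let $\mathcal T$ consist of all $t=(t_0,t_1,\dots,t_l)$ counted in Steps 2 and 3. Put

$$\varphi_0(z,w):=\frac{\|z-x(w)\|^2-9\gamma^2}{7\gamma^2},\qquad s:=\lceil36l/\gamma\rceil.$$

Let $\mathcal P_t$ consist of the functions

$$q(z)=\inf_{w\in\mathcal A}\Big[\sum_{j=0}^l\mu_j\varphi_j+\Theta_\lambda(\zeta(w))\Big],\qquad\mu\in s^{-1}\mathbb Z_+^{l+1},\quad\sum_j\mu_j\le2,\quad\lambda\in\mathcal L.$$

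The bracket is a convex quadratic in $(z,w)$ that is bounded below. It is therefore a constant plus the squared norm of an affine map, and so $q$ is a quadratic. There are at most $(C/\gamma)^{l+1}$ choices of $\mu$, which gives the stated count. Taking $w=\bar w_v$ proves (i).

Now let $\operatorname{dist}(x,\Gamma)>5\gamma$ and $t\in\mathcal T$. On $\mathbb B(x,\gamma)\times\mathcal A$ consider $\varphi_0,\dots,\varphi_l$ together with the functions $\langle\lambda,\zeta\rangle-1$, where $\lambda$ runs over the vertices of $U^\circ$. If all were at most $1$ at $(z,w)$, then $w$ would be feasible and $\|x-x(w)\|\le5\gamma$. This is impossible. By Lemma 2.1, there are $\mu^*\ge0$ and $\nu\ge0$ with $\sum_j\mu_j^*+\nu=1$, and $\lambda^*\in\nu U^\circ$, such that

$$\sum_j\mu_j^*\varphi_j+\langle\lambda^*,\zeta\rangle-\nu\ge1\quad\text{on }\mathbb B(x,\gamma)\times\mathcal A.$$

Round each $\mu_j^*$ up to a multiple $\mu_j$ of $1/s$. By the lower bounds on the $\varphi_j$, the sum decreases by at most $s^{-1}(9/7+15l/(2\gamma))\le1/4$. Choose $\lambda\in\mathcal L$ within $1/9$ of $\lambda^*$. Since $\sigma(\lambda^*)\le\nu$,

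$$\Theta_\lambda(\zeta)\ge\langle\lambda^*,\zeta\rangle-\nu+\tfrac19(\|\zeta\|^2-\|\zeta\|-2)\ge\langle\lambda^*,\zeta\rangle-\nu-\tfrac14.$$

The corresponding $q$ is at least $1/2$ on $\mathbb B(x,\gamma)$. This proves (ii). $\square$

We next predict the signs of quadratics by their Gaussian means. Given $\gamma$, we say that a measure $\pi$ *errs on $q$ at $x$* if $q\ge0$ on $\mathbb B(x,\gamma)$ but $\int q\,d\pi<0$. No bound on the coefficients of $q$ is needed.

**Lemma 3.2.** Let $d,r\ge1$, $0<\gamma\le1$ and $\Lambda:=1+\log\max\{1,d/r\}$. Let $p_1,\dots,p_N$ be probability weights, and let $\mathcal R_1,\dots,\mathcal R_N$ be nonempty sets of at most $M$ quadratics on $\mathbb R^d$. There is a random, possibly degenerate Gaussian measure $\pi$ such that, for every $x\in\mathbb B$,

$$\sum\{p_i:\ \pi\text{ errs at }x\text{ on some }q\in\mathcal R_i\}\le\gamma^2\tag{3.3}$$

holds with probability at least $\exp\big(-C\Lambda\gamma^{-2}(r+\log(M/\gamma))\big)$.

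**Proof.** We construct a random walk that does not depend on $x$.

*Step 1: states and moves.* A state is a pair $(a,A)$ with $a\in\mathbb R^d$ and $A\succeq I$ symmetric. Let $E$ be spanned by the eigenvectors of $A$ with eigenvalue at least $2$. Let $\Sigma$ equal $(\Lambda/r)e^{-A}$ on $E$ and zero on $E^\perp$. The measure of the state is $\pi=\mathcal N(a,\Sigma)$.

Put $\eta=\gamma/6$ and $s=\lceil24/\gamma^2\rceil$. The *shift* along a unit vector $u$ replaces $a$ by $a+\eta A^{-1}u$. For a quadratic $q$, write

$$q(a+w)=q(a)+2\langle g,w\rangle+\langle Hw,w\rangle\qquad(w\in E),$$

with $g\in E$ and $H$ symmetric on $E$. Then $\int q\,d\pi=q(a)+\operatorname{tr}(H\Sigma)$. If $q$ takes a negative value, let $\kappa_q\in(0,\infty)$ be the largest $\kappa$ such that $\kappa q(z)+2\|z\|^2+2\ge0$ for all $z$.

The moves associated with $q$ are the following.

* Do nothing, or shift along a member of a fixed $1/2$-net of the unit sphere of $E^\perp$, of size at most $5^{\dim E^\perp}$.
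* If $q$ takes a negative value, choose $\kappa\in\{j\kappa_q/s:1\le j\le s\}$ such that $B:=I_E+\kappa H\succeq I_E/3$. Put $\beta:=\kappa B^{-1}g$ and $G:=I_E-B^{-1}$, extended by zero. Either shift along $\beta/\|\beta\|$, if $\beta\ne0$, or replace $A$ by $A-G$.

All moves preserve $A\succeq I$, because $G\preceq I_E$ and $A\succeq2I$ on $E$.

*Step 2: a potential.* Fix $x\in\mathbb B$. Write $v=x-a=v_E+v_\perp$, and put

$$\Phi:=\langle Av,v\rangle+(\Lambda/r)\operatorname{tr}e^{-A}\ge0.$$

The initial state $(0,\Lambda I)$ has $\Phi\le2\Lambda$. Whenever $\Phi\le2\Lambda$, the trace term gives $\dim E^\perp\le2e^2r\le15r$. If $\langle u,v\rangle\ge\eta$, then the shift along $u$ decreases $\Phi$ by

$$2\eta\langle u,v\rangle-\eta^2\langle A^{-1}u,u\rangle\ge\eta^2.\tag{3.4}$$

*Step 3: if $\pi$ errs on $q$ at $x$, some move associated with $q$ decreases $\Phi$ by at least $\eta^2$.* If $\|v_\perp\|\ge2\eta$, apply (3.4) to a member of the net. Assume from now on that $\|v_\perp\|<2\eta$.

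Since $q$ takes a negative value, the multiplier in Lemma 2.2 is positive. So there is $\kappa_0>0$ with $\kappa_0q(z)+\|z-x\|^2\ge\gamma^2$ for all $z$. In particular $\kappa_0\le\kappa_q$. Let $\kappa$ be the least grid point $j\kappa_q/s$ that is at least $\kappa_0/2$. Using $2\|z\|^2+2\le4\|z-x\|^2+6$, we get

$$\kappa q(z)\ge\frac{\gamma^2-\|z-x\|^2}2-\frac{2\|z\|^2+2}s\ge9\eta^2-\frac23\|z-x\|^2\qquad\text{for all }z.$$

It follows that $B\succeq I_E/3$, and that

$$\kappa q(a+w)+\|w-v_E\|^2\ge6\eta^2\qquad(w\in E).$$

Substituting $w=B^{-1}v_E-\beta$ gives

$$\kappa q(a)+\langle Gv,v\rangle+2\langle\beta,v\rangle-\langle B\beta,\beta\rangle\ge6\eta^2.$$

If $\langle\beta,v\rangle>\eta\|\beta\|$, then (3.4) applies to $\beta/\|\beta\|$. Otherwise the last two terms on the left sum to at most $2\eta\|\beta\|-\|\beta\|^2/3\le3\eta^2$, and so

$$\kappa q(a)+\langle Gv,v\rangle\ge3\eta^2.\tag{3.5}$$

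Since $e^{1-1/t}\le t$ for $t>0$, we have $e^G\preceq B$ on $E$. Lemma 2.3 on $E$ now yields

$$(\Lambda/r)\big(\operatorname{tr}e^{-A+G}-\operatorname{tr}e^{-A}\big)\le\operatorname{tr}(\Sigma(B-I_E))=\kappa\operatorname{tr}(H\Sigma)<-\kappa q(a),$$

where the last inequality uses $\int q\,d\pi<0$. By (3.5), replacing $A$ by $A-G$ decreases $\Phi$ by at least $3\eta^2$.

*Step 4: the walk.* Start at $(0,\Lambda I)$. In each step, draw $i$ with probability $p_i$, then a uniform $q\in\mathcal R_i$, and then a uniform move associated with $q$. Run $\tau:=\lfloor2\Lambda/\eta^2\rfloor$ steps, and output the measure at an independent uniform time in $\{0,\dots,\tau\}$.

Suppose that a state has $\Phi\le2\Lambda$ and violates (3.3). By Step 3, the next move decreases $\Phi$ by at least $\eta^2$ with probability at least

$$p_*:=\frac{\gamma^2}{M(5^{15r}+2s+1)}.$$

After $\tau$ such decreases, no further one is possible. Therefore, with probability at least $p_*^\tau$, the walk visits a state satisfying (3.3). The output satisfies (3.3) with probability at least $p_*^\tau/(\tau+1)$, as required. $\square$

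**Theorem 3.1.** Let Assumption 3.1 hold. Let $\xi_1,\dots,\xi_N\in\Xi$, $0<\gamma\le1$ and $\varrho^2:=R^2\sum_iL(\xi_i)^2$. Suppose that $X'\subset\operatorname{conv}X$ satisfies

$$\sum_i\big(\theta(x,\xi_i)-\theta(x',\xi_i)\big)^2>\gamma^2\varrho^2\quad\text{for all distinct }x,x'\in X'.$$

Then $\log|X'|\le CD\gamma^{-2}\log^2(2/\gamma)$, with $D$ as in (1.3).

**Proof.** It suffices to treat finite $X'$, with $\varrho>0$ and with $14\gamma$ in place of $\gamma$ in the hypothesis. An affine substitution in $x$ preserves the form (1.2). So we may assume that $X$ is convex, contains $0$, has diameter $1$ and has interior points; this does not increase $n$.

Write $\theta_i=\theta(\cdot,\xi_i)$ and $L_i=L(\xi_i)$, and discard the indices with $L_i=0$. Put $p_i=L_i^2/\sum_jL_j^2$ and $\|z\|_p^2=\sum_ip_iz_i^2$.

*Step 1: extension.* The convex function $\theta_i$ is finite on an open set, so it is proper. At interior points $x$ of $X$ it has subgradients of norm at most $L_i$. Hence $\theta_i(x')\ge\theta_i(x)-L_i\|x'-x\|$ for all $x'\in\mathbb R^n$. By continuity on $X$, this holds for every $x\in X$. Consequently

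$$f_i(z):=L_i^{-1}\Big(\inf_{x'}\big[\theta_i(x')+L_i\|z-x'\|\big]-\theta_i(0)\Big)$$

is finite and $1$-Lipschitz on $\mathbb R^n$, and equals $(\theta_i-\theta_i(0))/L_i$ on $X$. The vectors $\mathbf f(x)=(f_i(x))_i$, $x\in X'$, have mutual distances greater than $14\gamma$ in $\|\cdot\|_p$.

*Step 2: reduction of the dimension.* For scenario $i$, the space $\{(x,y):Tx+Wy=0\}$ projects onto $\mathbb R^n$, because $\theta_i$ is finite on an open set. Consider its subspace on which $c^Ty$ and the linear parts of $g^0,\dots,g^l$ vanish. The projection of this subspace has codimension at most $l(J+1)+k+1\le r(J+2)$. Both $\theta_i$ and $f_i$ are invariant under translations by it. Thus

$$|f_i(z)-f_i(z')|\le\|\Pi_i(z-z')\|$$

for an orthogonal projection $\Pi_i$ of rank at most $r(J+2)$.

Let $\mathcal E$ be spanned by the eigenvectors of $\sum_ip_i\Pi_i$ with eigenvalue greater than $\gamma^2$. If there are none, let $\mathcal E$ be any line. Let $\bar x$ be the orthogonal projection of $x$ on $\mathcal E$. Then

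$$d:=\dim\mathcal E\le\min\{n,\ r(J+2)/\gamma^2\},\qquad\|\mathbf f(x)-\mathbf f(\bar x)\|_p\le\gamma\quad(x\in X).\tag{3.6}$$

*Step 3: level sets.* For $\alpha\in\gamma\mathbb Z\cap[-1,2]$, let $\Gamma_{i,\alpha}$ be the set of $z\in\mathcal E$ such that

$$L_i\|z-x'\|\le\theta_i(0)+L_i\alpha-c^Ty$$

for some $(x',y)$ feasible in scenario $i$. This description has $l+1$ second-order cones. On $\mathcal E$ we have $\{f_i<\alpha\}\subset\Gamma_{i,\alpha}\subset\{f_i\le\alpha\}$.

Whenever $V_{i,\alpha}:=\{\bar x:x\in X'\}\cap\Gamma_{i,\alpha}$ is nonempty, Lemma 3.1 gives sets $\mathcal P_t^{i,\alpha}$. Let $\mathcal R_i$ consist of $0$ and of the quadratics $-q$ and $q-1/2$, for all $q$ in these sets. Then $|\mathcal R_i|\le(2/\gamma)^{Cr}$.

*Step 4: prediction.* Draw $\pi$ from Lemma 3.2. Call $\alpha$ *accepted* for $i$ if $V_{i,\alpha}\ne\emptyset$ and there is $t$ with $\int q\,d\pi\le0$ for all $q\in\mathcal P_t^{i,\alpha}$. Let $\hat f_i$ be the least accepted level, or $0$ if there is none.

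Fix $x\in X'$, and suppose that $\pi$ errs at $\bar x$ on no member of $\mathcal R_i$. By Lemma 3.1(i), every level $\alpha>f_i(\bar x)$ is accepted. If $\alpha<f_i(\bar x)-5\gamma$, then $\operatorname{dist}(\bar x,\Gamma_{i,\alpha})>5\gamma$, and $\alpha$ is not accepted by Lemma 3.1(ii). Hence $|\hat f_i-f_i(\bar x)|\le5\gamma$. For all other indices the error is at most $3$.

Thus (3.3) at $\bar x$, together with (3.6), implies

$$\|\hat{\mathbf f}-\mathbf f(x)\|_p\le\sqrt{25\gamma^2+9\gamma^2}+\gamma\le7\gamma.$$

These events are disjoint for distinct $x\in X'$. Their probabilities sum to at most one, so Lemma 3.2 gives $\log|X'|\le C\Lambda\gamma^{-2}r\log(2/\gamma)$. Finally, (3.6) gives $\Lambda\le C\log(2+\min\{J,n\})\log(2/\gamma)$. $\square$

## 4 Empirical approximations of two stage stochastic programs

Let $\xi_1,\xi_2,\dots$ be independent with law $P$, and let $P_N=N^{-1}\sum_{i\le N}\delta_{\xi_i}$. The suprema in Definition 2.1 are measurable, since they may be taken over a countable dense subset of $X$.

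**Theorem 4.1.** Under Assumption 3.1, for every $N\ge1$,

$$\mathbb E\,\omega(P_N,P)\le\Delta_N:=C\,\bar LR\,\sqrt{\frac DN}\,\log^2\Big(2+\frac ND\Big).$$

In particular, if $0<\varepsilon\le1$ and $N\ge CD\varepsilon^{-2}\log^4(2/\varepsilon)$, then $\mathbb E\,\omega(P_N,P)\le\varepsilon\bar LR$.

**Proof.** Fix $x_0\in X$. Symmetrization [23, Lemma 2.3.1] gives

$$\mathbb E\,\omega(P_N,P)\le\frac4N\,\mathbb E\sup_{x\in X}\Big|\sum_i\epsilon_i\big(\theta(x,\xi_i)-\theta(x_0,\xi_i)\big)\Big|.$$

Condition on the sample. By Lemma 2.5 and Theorem 3.1, the expectation over the signs is at most $C\varrho\big(\alpha\sqrt N+\sqrt D\log^2(2/\alpha)\big)$. Take $\alpha=\min\{1,\sqrt{D/N}\}$ and use $\mathbb E\varrho\le\sqrt N\,\bar LR$. $\square$

**Corollary 4.1.** Under Assumption 3.1, for every $x_0\in X$,

$$\mathbb E\max_{x\in S(P_N)}\operatorname{gap}_P(x)\le\Delta_N,\qquad\mathbb E|v(P_N)-v(P)|\le\mathbb E\,d_{\mathcal F}(P_N,P)\le\Delta_N+\sqrt{\frac{\operatorname{Var}\theta(x_0,\xi)}N}.$$

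If moreover $L(\xi)\le L_0$ and $0<\beta<1$, then with probability at least $1-\beta$,

$$S(P_N)\subset S(P)+\psi_P^{-1}\Big(\Delta_N+L_0R\sqrt{2\log(1/\beta)/N}\Big)\,\mathbb B.$$

**Proof.** Write $\omega=\omega(P_N,P)$. Comparing $x\in S(P_N)$ with a point of $S(P)$ gives

$$\psi_P(\operatorname{dist}(x,S(P)))\le\operatorname{gap}_P(x)\le\omega.$$

Also $|v(P_N)-v(P)|\le d_{\mathcal F}(P_N,P)\le\omega+|F_{P_N}(x_0)-F_P(x_0)|$. This proves the bounds in expectation. If $L\le L_0$, changing one sample changes $\omega$ by at most $2L_0R/N$. The bounded differences inequality then gives the last assertion. $\square$

We now turn to lower bounds. The next construction combines the norm example of [19] with the use of codes in [10]. The way several codewords are stored together is modelled on the random access protocols in [1].

Let $0<\rho\le1$. Suppose that a map $\chi:\{0,1\}^\kappa\to\{0,1\}^s$ and polytopes $Y_1,\dots,Y_\kappa\subset[0,1]^s$ satisfy

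$$\chi(\sigma)\in Y_j\ \text{ if }\sigma_j=1,\qquad\operatorname{dist}_{\ell_1}(\chi(\sigma),Y_j)\ge\rho s\ \text{ if }\sigma_j=0.\tag{4.1}$$

For $z=(z_t^0,z_t^1)_{t\le s}$ define

$$H_j(z):=s^{-1/2}\max_{\lambda\in Y_j}\sum_{t=1}^s\big(\lambda_tz_t^1+(1-\lambda_t)z_t^0\big).$$

This function is sublinear, coordinatewise nondecreasing and $1$-Lipschitz. We call an instance of (1.1) *normalized* if $X$ is a Euclidean unit ball, $f=0$, $L\equiv1$ and $\Xi$ is finite.

**Lemma 4.1.** Assume (4.1). Let $J\ge1$, $a:=1+\lfloor\log_2J\rfloor$ and $N\ge a\kappa$. There is a normalized instance whose recourse functions have the form

$$\min_{w,z}\big\{w:\ w\ge0,\ \ w+\tau\ge H_j(z),\ \ z_t^b\ge\|B_t^bx\|\ \ (t\le s,\ b=0,1)\big\},\tag{4.2}$$

where each $B_t^b$ has at most $J$ rows, with the following property. For every sample of size at most $N$, some solution $x$ of the empirical problem has $\operatorname{gap}_P(x)\ge\frac\rho4\sqrt{a\kappa/N}$.

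**Proof.** Put $\nu=\lceil2N/(a\kappa)\rceil\le3N/(a\kappa)$ and $\tau=(1-\rho)/\sqrt\nu$. The first stage variables are $x_{p,t,u}$, with $p\le\nu$, $t\le s$ and $u\in\{0,1\}^a$. Let $P$ be uniform on the triples $(p,i,j)$ with $p\le\nu$, $i\le a$ and $j\le\kappa$. There are at least $2N$ of them.

In scenario $(p,i,j)$ use (4.2) with $B_t^bx=(x_{p,t,u})_{u:\,u_i=b}$. This vector has $2^{a-1}\le J$ entries. By monotonicity of $H_j$, the recourse function is

$$\max\big\{0,\ H_j\big((\|B_t^bx\|)_{t,b}\big)-\tau\big\}.$$

It is $1$-Lipschitz, because the $B_t^b$ select disjoint sets of coordinates. It is nonnegative and vanishes at $0$, so $v(P)=0$.

Given a sample, put $\sigma^{p,i}_j=1$ if $(p,i,j)$ was not drawn, and $\sigma_j^{p,i}=0$ otherwise. Let $x_{p,t,u}=(\nu s)^{-1/2}$ when $u=(\chi(\sigma^{p,i})_t)_{i\le a}$, and let all other coordinates be zero. Then $\|x\|=1$, and in scenario $(p,i,j)$,

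$$H_j\big((\|B_t^bx\|)_{t,b}\big)=\nu^{-1/2}\big(1-s^{-1}\operatorname{dist}_{\ell_1}(\chi(\sigma^{p,i}),Y_j)\big).$$

By (4.1), the cost of $x$ is $0$ in every drawn scenario and $\rho/\sqrt\nu$ in all others. Thus $x$ solves the empirical problem, and $\operatorname{gap}_P(x)\ge\rho/(2\sqrt\nu)$. $\square$

**Theorem 4.2.** Let $l,J\ge1$ and $N\ge l\log_2(2J)$. In each of the following cases there is a normalized instance of (1.1)–(1.2), in a suitable dimension $n$, such that every sample of size at most $N$ has an empirical solution $x$ with the stated gap.

(a) With $k=l$ and polyhedral cones $K$,

$$\operatorname{gap}_P(x)\ge c_0\sqrt{\frac{l\log(2+J)}N}.$$

(b) With $k=0$,

$$\operatorname{gap}_P(x)\ge c_0\,e^{-C\sqrt{\log(3l)\log\log(3l)}}\sqrt{\frac{l\log(2+J)}N}.$$

The same lower bounds hold for $\omega(P_N,P)$.

**Proof.** The last assertion follows from $\operatorname{gap}_P(x)\le\omega(P_N,P)$. Constraints and dimensions can be padded, so it suffices to use at most $l$ cones of dimension at most $J+1$, and $k\le l$ in case (a).

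First take $s=\kappa=\rho=1$, $\chi(\sigma)=\sigma$ and $Y_1=\{1\}$. Then (4.2) equals $\|B_1^1x\|$, which needs only one cone. This proves both parts when $l$ is bounded by an absolute constant. We now assume that $l$ is large. We shall use that the $\ell_1$ distance from a fixed vertex of the cube is an affine function on the cube.

*Case (a).* Put $s=\lfloor l/2\rfloor-1$ and $\kappa=\lfloor s/6\rfloor$. A Hamming ball of radius $s/4$ has at most $2^se^{-s/8}$ points. Greedy selection therefore gives $2^\kappa$ words $\chi(\sigma)$ with mutual distances at least $s/4$. Then (4.1) holds with $\rho=1/4$ and $Y_j=\operatorname{conv}\{\chi(\sigma):\sigma_j=1\}$.

Problem (4.2) has $2s\le l$ second-order cones. Its other constraints say that $(z,w,\tau)$ lies in a polyhedral cone of dimension $2s+2\le l$. Lemma 4.1 gives (a).

*Case (b).* We use the decoding along lines that is familiar from Reed–Muller codes [25]. Let $q\ge2$ be a power of two, let $d\ge2$, and put $s=q^d$. Consider the binary functions on $\mathbb F_q^d$ whose sum on every affine line is even. They form a linear space; let $\kappa$ be its dimension.

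The defining equations have the same rank over $\mathbb F_2$ and over $\mathbb F_q$. Over $\mathbb F_q$ they are solved by all polynomials of total degree at most $q-2$, because $\sum_{t\in\mathbb F_q}t^i=0$ for $0\le i\le q-2$. Distinct such polynomials define distinct functions. Hence

$$\kappa\ge\binom{q-2+d}{d}\ge(q/d)^d.$$

Choose points $o_1,\dots,o_\kappa$ whose values parametrize this binary space. Let $\chi(\sigma)$ be the function with value $\sigma_j$ at $o_j$.

The lines through $o_j$, with $o_j$ removed, partition the remaining points into $(s-1)/(q-1)\ge s/q$ groups. On each group, $\chi(\sigma)$ has parity $\sigma_j$. Let $Y_j$ consist of all $\lambda$ such that $\lambda_{o_j}=1$ and the restriction of $\lambda$ to each group is a convex combination of binary vectors of odd parity. If $\sigma_j=0$, each group contributes at least $1$ to the distance. So (4.1) holds with $\rho=1/q$.

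Binary vectors of length $q-1$ and odd parity correspond to the source–sink paths in an acyclic graph with at most $4(q-1)$ arcs, whose nodes record the parity of the partial sums [6]. Thus $Y_j$ is an affine image of a flow polytope given by equations and at most $4s$ nonnegativity constraints. By linear programming duality, $w+\tau\ge H_j(z)$ can be written with free auxiliary variables and at most $4s+1$ linear inequalities. A linear inequality is a special second-order cone constraint. So (4.2) needs at most $6s+2\le8s$ cones, with $k=0$.

Take $d=\lceil\sqrt{\log l/\log\log l}\,\rceil$, and let $q$ be the largest power of two with $8q^d\le l$. Then $s\ge l/(8\cdot2^d)$ and $q\le l^{1/d}$, so

$$\rho^2\kappa\ge\frac{s}{q^2d^d}\ge\frac{l}{8(2d)^d\,l^{2/d}}\ge l\,e^{-C\sqrt{\log l\log\log l}}.$$

Since $\kappa\le l$, Lemma 4.1 applies and gives (b). $\square$

## 5 Conclusions

For full random conic recourse satisfying Assumption 3.1, the first stage dimension in the classical sample size estimate can be replaced by $(l+k)\log(2+J)$, at the price of a factor $\log^4(2/\varepsilon)$. The accuracy is relative to $\bar LR$, which may itself grow with the size of a particular model. The estimate is uniform over the first stage, so it also covers nonconvex and integer first stage constraints.

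The lower bounds concern uniform convergence and the worst empirical solution. They do not exclude better behavior of a regularized solution.

Three questions remain open:

* whether the logarithms of $1/\varepsilon$ can be removed;
* whether the factor $l^{o(1)}$ between the bounds for $k=0$ can be closed;
* whether a semidefinite block of order $p$, which Theorem 4.1 counts as $k=p(p+1)/2$, can be counted as roughly $p$.
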